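# A 0.856-Approximation Algorithm for Directed 3-Cycle Covers of Maximum Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the problem Max-3-DCC, one is given a complete directed graph with nonnegative edge weights and has to cover its nodes by disjoint cycles of length at least three so that the total weight is maximum. Bläser and Manthey showed that this problem is APX-complete and approximated it within $\frac35-\epsilon$. Bläser, Ram, and Sviridenko later achieved the ratio $\frac34$.

We show that, for every fixed $\epsilon>0$, the ratio $\frac{7+3\sqrt5}{16}-\epsilon$ can be achieved in deterministic polynomial time. Here $\frac{7+3\sqrt5}{16}>0.8567$. The main ingredient is a local search that is run repeatedly with discounted weights, where the discounts are learned from the outcomes of the earlier runs.

## 1 Introduction

A *3-cycle cover* of a directed graph is a set of node-disjoint cycles, each of length at least three, that together visit all nodes. Max-3-DCC asks for a 3-cycle cover of maximum weight in a complete loopless directed graph with nonnegative rational edge weights. The weights need not be symmetric or satisfy the triangle inequality.

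If cycles of length two (2-cycles) are admitted, this is the assignment problem. Forbidding them is the first step from the assignment problem towards the maximum asymmetric TSP, and this step already makes the problem hard. We study how much of the optimum weight can still be obtained in polynomial time.

### 1.1 Previous Results

Bläser and Manthey [5] combined two algorithms to obtain the ratio $\frac35-\epsilon$ for Max-3-DCC. They also proved that the problem is APX-complete, and later extended this to weights zero and one [6]. Bläser, Ram, and Sviridenko [7] improved the ratio to $\frac34$. To our knowledge, this is the best ratio published so far. Manthey [12] uses their algorithm as a subroutine for cycle covers with more general length restrictions. The treatment of 2-cycles is also central to the $\frac23$-approximation algorithms for the maximum asymmetric TSP by Kaplan et al. [10] and by Paluch et al. [14].

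In undirected graphs, local search has recently led to approximation schemes for maximum weight triangle-free 2-matchings (Bosch-Calvo et al. [8]) and for maximum cardinality square-free 2-matchings (Noguchi and Terao [13]). No such scheme exists for Max-3-DCC unless $\mathsf P=\mathsf{NP}$.

Max-3-DCC is also closely related to weighted 3-set packing: a directed edge occupies the exit of one node, the entry of another node, and one unordered pair of nodes. Arkin and Hassin [1] showed that local search with exchanges of constant size has ratio $\frac12-\epsilon$ for weighted 3-set packing. Guiding a local search by an objective other than the true one is known as *non-oblivious* local search; see Khanna et al. [11] and, for packing problems, Berman [3].

### 1.2 Our Results

For every fixed $\epsilon>0$, we give a deterministic polynomial time algorithm for Max-3-DCC with ratio $\frac{7+3\sqrt5}{16}-\epsilon$ (Theorem 1). In particular, there is a $0.856$-approximation algorithm. Unlike in [5], the exponent of the running time depends on $\epsilon$.

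As in [5], we return the better result of two algorithms. We balance them by a different parameter, namely the weight $\overline W$ obtained by reversing all edges of an optimal solution of weight $W$. Up to arbitrarily small errors, the two algorithms obtain at least
$$\tfrac12\,(W+\overline W)\qquad\text{and}\qquad W-0.201\cdot\overline W .$$

The first algorithm solves an undirected problem and orients the result. This is elementary, and undirected cycle covers were already applied to directed problems in [7].

The second algorithm is our main contribution. We show that a local optimum loses the factor $\frac12$ of Arkin and Hassin only on those optimal edges that it uses in the opposite direction. We then compute many local optima with changing weights, so that on average this loss is small for every edge. The weights are steered by the regret matching rule of Hart and Mas-Colell [9], which is based on Blackwell's approachability theorem [4].

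## 2 Approximation Algorithms for Max-3-DCC

We first fix the notation. The input graph is $G=(V,E)$ with $n\ge3$ nodes and weight function $w$. We may assume that some weight is positive, and we scale $w$ so that the largest weight is one. For a function $f$ and a set $S$, we write $f(S)=\sum_{s\in S}f(s)$. We put $z^+=\max\{z,0\}$. The bracket $[\,\cdot\,]$ is one if the enclosed statement holds and zero otherwise.

The *reverse* of $e=(u,v)$ is $\bar e=(v,u)$. Two distinct edges *conflict* if they have the same tail, have the same head, or are reverses of each other. A *packing* is a set of edges without conflicts. Thus a packing consists of node-disjoint paths and cycles of length at least three, and it has at most $n$ edges.

Let $\mathcal O$ be a packing of maximum weight, and let
$$W=w(\mathcal O),\qquad \overline W=\sum_{e\in\mathcal O}w(\bar e).$$
Then $W\ge1$, and no 3-cycle cover is heavier than $W$.

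The accuracy is controlled by a positive integer $\ell$, which is chosen in Section 2.3. We set
$$k=2\cdot4^{\ell},\qquad \eta=\frac1{\ell n},\qquad T=2\ell^2n^2,\qquad \gamma=\frac{3}{6+4\sqrt5}<0.201 .$$

Both algorithms output packings. This suffices because of the following patching step, which is taken from [5].

**Lemma 1.** *From a packing $\mathcal P$, a 3-cycle cover of weight at least $\bigl(1-\frac1{n-2}\bigr)\cdot w(\mathcal P)$ can be computed in polynomial time.*

*Proof.* We count isolated nodes as paths. If $\mathcal P$ has no path, it is a 3-cycle cover. If its paths contain at least three nodes in total, we join them to a single cycle, which loses no weight. Otherwise, the cycles of $\mathcal P$ contain at least $n-2$ edges. We delete the lightest of these and are in the previous case. □

### 2.1 Algorithm 1

Algorithm 1 (Fig. 1) is designed for the case that $\overline W$ is large. It uses the fact that a maximum weight subgraph of maximum degree at most two, also called a simple 2-matching, can be found in polynomial time in any undirected graph (see Schrijver [15]).

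> **Input:** a complete directed graph $G$ with weights $w$
> **Output:** a packing $\mathcal P_1$
>
> 1. In the complete undirected graph on $V$, give $\{u,v\}$ the weight $\frac12\bigl(w(u,v)+w(v,u)\bigr)$.
> 2. Compute a maximum weight simple 2-matching $\mathcal U$.
> 3. Orient each path and each cycle of $\mathcal U$ in the direction that is heavier under $w$. Return the resulting packing.

**Fig. 1.** Algorithm 1

**Lemma 2.** *Algorithm 1 computes a packing with $w(\mathcal P_1)\ge\frac12(W+\overline W)$.*

*Proof.* Since $\mathcal O$ has no 2-cycle, forgetting its directions gives a simple 2-matching of weight $\frac12(W+\overline W)$. So $\mathcal U$ is at least this heavy. The undirected weight of a component of $\mathcal U$ is the average of the weights of its two orientations. All cycles of $\mathcal U$ have length at least three, so $\mathcal P_1$ is a packing. □

### 2.2 Algorithm 2

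Algorithm 2 is designed for the case that $\overline W$ is small. Its basic step is a local search with auxiliary weights $\psi:E\to[0,1]$.

For packings $\mathcal M$ and $S\subseteq E\setminus\mathcal M$, let $N_{\mathcal M}(S)$ be the set of edges of $\mathcal M$ that conflict with some edge of $S$. Then $(\mathcal M\setminus N_{\mathcal M}(S))\cup S$ is again a packing. We call $\mathcal M$ *$\psi$-stable* if
$$\psi(S)\le\psi(N_{\mathcal M}(S))+\eta\qquad\text{for all packings }S\subseteq E\setminus\mathcal M\text{ with }|S|\le k. \tag{1}$$
To find a $\psi$-stable packing, we start with the empty set and perform exchanges as long as some $S$ violates (1). Each exchange gains more than $\eta$, so there are at most $n/\eta$ of them.

We define the *penalty* of an edge $e$ under $\psi$ as
$$g(e)=\min\bigl\{\tfrac12\psi(e),\ \psi(\bar e)\bigr\}. \tag{2}$$
Lemma 5 below shows that, up to small errors, a $\psi$-stable packing $\mathcal M$ falls short of $\psi(\mathcal O)$ by at most the penalties of those $e\in\mathcal O$ with $\bar e\in\mathcal M$. Using $\bar e$ therefore risks the penalty $g(e)$.

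The algorithm does not know $\mathcal O$. It maintains numbers $p(e)\ge0$ with $p(e)+p(\bar e)=1$, which may be read as its guess of the direction in which $\mathcal O$ uses this pair of nodes. It then discounts $\bar e$ by the expected penalty $p(e)g(e)$. Since $g$ itself depends on the discounted weights, this amounts to two equations for each pair of nodes.

These equations have the following explicit solution. Name the two edges of a pair $e$ and $\bar e$ so that $w(e)\ge w(\bar e)$, and set
$$\psi(\bar e)=\max\left\{\frac{w(\bar e)}{1+p(e)},\ \frac{4w(\bar e)-2p(e)w(e)}{4-p(e)p(\bar e)}\right\},\qquad \psi(e)=w(e)-\tfrac12\,p(\bar e)\,\psi(\bar e). \tag{3}$$
The complete algorithm is shown in Fig. 2.

> **Input:** a complete directed graph $G$ with weights $w$
> **Output:** a packing $\mathcal P_2$
>
> 1. Set $R_0(e)=0$ for all $e\in E$.
> 2. For $t=1,\dots,T$, perform steps (a) to (d).
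>
>    (a) For all $e\in E$, set
>    $$p_t(e)=\frac{R_{t-1}(e)^+}{R_{t-1}(e)^++R_{t-1}(\bar e)^+},$$
>    or $p_t(e)=\frac12$ if the denominator is zero.
>
>    (b) Compute $\psi_t$ from $p_t$ by (3) and $g_t$ from $\psi_t$ by (2). Let $d_t=w-\psi_t$.
>
>    (c) Compute a $\psi_t$-stable packing $\mathcal M_t$.
>
>    (d) For all $e\in E$, set
>    $$r_t(e)=d_t(e)-d_t(\mathcal M_t\cap\{e,\bar e\})+[\bar e\in\mathcal M_t]\cdot g_t(e)-\gamma\, w(\bar e),$$
>    $$R_t(e)=R_{t-1}(e)+\eta\,\lfloor r_t(e)/\eta\rfloor .$$
> 3. Return the packing among $\mathcal M_1,\dots,\mathcal M_T$ that is heaviest under $w$.

**Fig. 2.** Algorithm 2

The number $r_t(e)$ is the loss that we will charge to $e$ in round $t$ if $e$ belongs to $\mathcal O$, minus an allowance of $\gamma w(\bar e)$. The rounding in step (d) only serves to keep the numbers short.

We begin the analysis with the discounted weights. The constant $\gamma$ comes from the following lemma.

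**Lemma 3.** *Let $p:E\to[0,1]$ satisfy $p(e)+p(\bar e)=1$ for all $e$. Define $\psi$ by (3), $g$ by (2), and $d=w-\psi$. Then every edge $e$ satisfies*

1. *$0\le\psi(e)\le w(e)$,*
2. *$d(\bar e)=p(e)\,g(e)$, and*
3. *$p(e)d(e)+p(\bar e)d(\bar e)\le\gamma\bigl(p(e)w(\bar e)+p(\bar e)w(e)\bigr)$.*

*Proof.* We treat both edges of a pair at once and name them as in (3). Write $a=w(e)$, $b=w(\bar e)$, $\alpha=\psi(e)$, $\beta=\psi(\bar e)$, $p=p(e)$, and $q=p(\bar e)$. Thus $a\ge b$ and $p+q=1$.

The first term of the maximum in (3) lies in $[0,b]$. The second is at most $b$, because $pqb\le2pa$. Hence $0\le\beta\le b\le a$. As $\alpha=a-\frac12q\beta$, we also get $\frac12\beta\le\alpha\le a$. This proves the first claim.

Let $x=g(e)=\min\{\frac12\alpha,\beta\}$ and $y=g(\bar e)$. From $\alpha\ge\frac12\beta$ we obtain
$$y=\tfrac12\beta,\qquad x\le2y,\qquad y\le2x. \tag{4}$$
The functions $z\mapsto z+pz$ and $z\mapsto z+\frac p2\bigl(a-\frac12qz\bigr)$ are strictly increasing. They take the value $b$ at the first and the second term of the maximum in (3), respectively. So their minimum at $z=\beta$ equals $b$. Together with the definition of $\alpha$, this gives
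$$b=\beta+px,\qquad a=\alpha+qy,$$
which is the second claim for both edges.

The left-hand side of the third claim now equals $pq(x+y)$. Using $\beta=2y$, $\alpha\ge2x$, and $p+q=1$, we get
$$pb+qa\ \ge\ p(2y+px)+q(2x+qy)\ =\ (1+q^2)\,x+(1+p^2)\,y .$$
It remains to show that
$$pq(x+y)\le\gamma\bigl((1+q^2)\,x+(1+p^2)\,y\bigr).$$
This inequality is linear in $(x,y)$, and by (4) the vector $(x,y)$ is a nonnegative combination of $(2,1)$ and $(1,2)$. For $(x,y)=(2,1)$, it holds because
$$3+p^2+2q^2=4p^2+6pq+5q^2\ \ge\ (6+4\sqrt5)\,pq=\frac{3pq}{\gamma}.$$
The case $(1,2)$ follows by exchanging $p$ and $q$. □

To analyze stable packings, we have to cut an auxiliary graph into small pieces. We do this with the shifting technique (cf. Baker [2]). Auxiliary graphs are undirected. To distinguish them from $G$, we speak of their *vertices* and *links*.

**Lemma 4.** *Let $K$ be a bipartite graph with sides $A$ and $B$ and maximum degree at most three, such that no component has more links than vertices. Let $\varphi$ be a nonnegative function on $A$. Then there is a set $Z\subseteq A$ with $\varphi(Z)\le\varphi(A)/\ell$ such that every component of $K-Z$ has at most $k$ vertices.*

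*Proof.* Isolated vertices can be ignored. In every other component, choose a spanning tree and root it at a vertex of $B$. For $i=1,\dots,\ell$, let $Z_i$ be the set of vertices whose depth is congruent to $2i-1$ modulo $2\ell$. These are disjoint subsets of $A$. Let $Z$ be one that minimizes $\varphi(Z_i)$.

After deleting $Z$, each piece of a spanning tree lies within $2\ell-1$ consecutive levels. It therefore has at most $1+3(2^{2\ell-2}-1)<4^\ell$ vertices. Each component of $K$ has at most one link outside its spanning tree, and this link joins at most two pieces. □

**Lemma 5.** *Let $\psi$ be nonnegative, let $g$ be defined by (2), and let $\mathcal M$ be a $\psi$-stable packing. Let $X=\{e\in\mathcal O\mid\bar e\in\mathcal M\}$. Then*
$$\psi(\mathcal M)\ \ge\ \psi(\mathcal O)-g(X)-\tfrac1\ell\,\psi(\mathcal O)-n\eta .$$

*Proof.* Let $\mathcal O'=\mathcal O\setminus\mathcal M$ and $\mathcal M'=\mathcal M\setminus\mathcal O$. Packings have no 2-cycles, so $e\in X$ implies $e\in\mathcal O'$ and $\bar e\in\mathcal M'$. We split $X$ into
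$$X_1=\{e\in X\mid\tfrac12\psi(e)<\psi(\bar e)\}\qquad\text{and}\qquad X_2=X\setminus X_1 .$$
Define $\varphi(e)=\psi(e)-\psi(\bar e)$ for $e\in X_2$ and $\varphi(e)=\psi(e)$ for all other $e\in\mathcal O'$. Then $\varphi\ge0$.

*The graph $H$.* We define a bipartite graph $H$ with sides $\mathcal O'$ and $\mathcal M'$ and two kinds of links. An *ordinary link* joins $e\in\mathcal O'$ and $f\in\mathcal M'$ if they have the same tail or the same head. A *reverse link* joins each $e\in X_1$ to $\bar e$. Every vertex has at most two ordinary links and at most one reverse link.

For $S\subseteq\mathcal O'$, let $\Gamma(S)$ be its set of neighbors in $H$. No edge of $\mathcal M\cap\mathcal O$ conflicts with an edge of $S$, so $N_{\mathcal M}(S)=\Gamma(S)\cup\{\bar e\mid e\in S\cap X_2\}$. Therefore (1) yields
$$\varphi(S)\le\psi(\Gamma(S))+\eta\qquad\text{for all }S\subseteq\mathcal O'\text{ with }|S|\le k. \tag{5}$$

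The graph $H-X_1$ has only ordinary links. Its components, which we call *lines*, are therefore paths (possibly single vertices) or cycles. Since every vertex has at most two ordinary links, a path is joined to $X_1$ by at most two ordinary links, and a cycle by none.

*The graph $K$.* We take one copy of each vertex of $X_1$ and two disjoint copies of each line. Each link of $H$ between $X_1$ and a line is inserted exactly once, according to the following rules.

- The at most two ordinary links between a line and $X_1$ are attached to different copies of that line.
- A reverse link is attached to the first copy of its line.

Call the resulting graph $K$. Let $A$ be the set of copies of elements of $\mathcal O'$, and let $B$ be the set of copies of elements of $\mathcal M'$. Copies inherit the values of $\varphi$ and $\psi$. Then
$$\varphi(A)=2\bigl(\psi(\mathcal O')-g(X)\bigr),\qquad \psi(B)=2\,\psi(\mathcal M'),\qquad |A|\le2n. \tag{6}$$
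The graph $K$ is bipartite and has maximum degree at most three. By construction, it also has the following property.

$(*)$ If $e\in\mathcal O'$ and $f\in\mathcal M'$ are adjacent in $H$, then every copy of $e$ is adjacent to a copy of $f$, and no copy of $f$ is adjacent to two copies of $e$.

We can orient the links of $K$ so that at most one link leaves each vertex:

- Each reverse link is oriented away from its end in $X_1$.
- Each copy of a cycle is oriented cyclically.
- A copy of a path has at most one ordinary link to $X_1$. If it has one, we orient the path towards that link, and the link towards $X_1$. If it has none, we orient the path towards one of its ends.

Hence no component of $K$ has more links than vertices. Let $Z\subseteq A$ be the set given by Lemma 4.

*Summing the exchanges.* Consider a component $C$ of $K-Z$. For $j\in\{1,2\}$, let $S_j$ be the set of elements of $\mathcal O'$ with at least $j$ copies in $C$. Then $|S_j|\le k$. No vertex of $B$ has been deleted, so by $(*)$ each element of $\Gamma(S_j)$ has at least $j$ copies in $C$. It follows that
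$$\varphi(S_1)+\varphi(S_2)=\varphi(A\cap C),\qquad \psi(\Gamma(S_1))+\psi(\Gamma(S_2))\le\psi(B\cap C).$$
At most $|A\cap C|$ of the two sets $S_1,S_2$ are nonempty. Applying (5) to the nonempty ones gives
$$\varphi(A\cap C)\le\psi(B\cap C)+\eta\,|A\cap C| .$$
Summing over all components, we obtain $(1-\frac1\ell)\varphi(A)\le\psi(B)+\eta|A|$. By (6),
$$\psi(\mathcal M')\ \ge\ \bigl(1-\tfrac1\ell\bigr)\bigl(\psi(\mathcal O')-g(X)\bigr)-n\eta\ \ge\ \psi(\mathcal O')-g(X)-\tfrac1\ell\psi(\mathcal O)-n\eta .$$
Adding $\psi(\mathcal M\cap\mathcal O)$ to both sides completes the proof. □

Next we show that, on average over the rounds, no edge exceeds its allowance by more than $2\eta$. The second half of the proof is the usual potential argument for regret matching [4, 9].

**Lemma 6.** *Every edge $e$ satisfies $\frac1T\sum_{t=1}^Tr_t(e)\le2\eta$.*

*Proof.* Fix a round and drop the index $t$. By Lemma 3(2),
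$$[\bar e\in\mathcal M]\,p(e)g(e)+[e\in\mathcal M]\,p(\bar e)g(\bar e)=d(\mathcal M\cap\{e,\bar e\}).$$
As $p(e)+p(\bar e)=1$, all terms that depend on $\mathcal M$ cancel in $p(e)r(e)+p(\bar e)r(\bar e)$. What remains is nonpositive by Lemma 3(3). The rounded values $\hat r=\eta\lfloor r/\eta\rfloor$ satisfy $\hat r\le r$, so
$$p(e)\hat r(e)+p(\bar e)\hat r(\bar e)\le0. \tag{7}$$

By (2) and Lemma 3, all values of $g$ and $d$ lie in $[0,\frac12]$, and $d(\bar e)\le g(e)$. The number $r(e)+\gamma w(\bar e)$ equals $0$ if $e\in\mathcal M$, equals $d(e)+g(e)-d(\bar e)$ if $\bar e\in\mathcal M$, and equals $d(e)$ otherwise. Hence $-\gamma\le r(e)\le1$. Since $\eta\le\frac13$, we have $|\hat r(e)|\le1$, and likewise for $\bar e$.

Now let $\Phi_t=(R_t(e)^+)^2+(R_t(\bar e)^+)^2$. For all real numbers $u$ and $v$, we have $((u+v)^+)^2\le(u^++v)^2$. Therefore
$$\Phi_t\le\Phi_{t-1}+2\bigl(R_{t-1}(e)^+\,\hat r_t(e)+R_{t-1}(\bar e)^+\,\hat r_t(\bar e)\bigr)+2 .$$
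By step (a), the middle term is a nonnegative multiple of the left-hand side of (7). Thus $\Phi_T\le2T$, and $R_T(e)\le\sqrt{2T}=\eta T$. Rounding loses at most $\eta$ per round, so $\sum_tr_t(e)\le R_T(e)+\eta T\le2\eta T$. □

We can now estimate the weight of the output.

**Lemma 7.** *Algorithm 2 computes a packing with $w(\mathcal P_2)\ge W-\gamma\overline W-\frac4\ell W$.*

*Proof.* The pairs $\{e,\bar e\}$ with $e\in\mathcal O$ are pairwise disjoint, and $d_t\ge0$. So $d_t(\mathcal M_t)\ge\sum_{e\in\mathcal O}d_t(\mathcal M_t\cap\{e,\bar e\})$. With Lemma 5 and $\psi_t(\mathcal O)\le W$, we obtain for every $t$
$$\begin{aligned}
W-w(\mathcal M_t)&=\psi_t(\mathcal O)-\psi_t(\mathcal M_t)+d_t(\mathcal O)-d_t(\mathcal M_t)\\
&\le\sum_{e\in\mathcal O}\Bigl([\bar e\in\mathcal M_t]\,g_t(e)+d_t(e)-d_t(\mathcal M_t\cap\{e,\bar e\})\Bigr)+\tfrac1\ell W+n\eta\\
&=\sum_{e\in\mathcal O}r_t(e)+\gamma\overline W+\tfrac1\ell W+n\eta .
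\end{aligned}$$
We average over $t$ and apply Lemma 6 to the at most $n$ edges of $\mathcal O$. This gives
$$W-w(\mathcal P_2)\le\gamma\overline W+\tfrac1\ell W+3n\eta .$$
Finally, $3n\eta=\frac3\ell\le\frac3\ell W$. □

### 2.3 Combining the Algorithms

Given $0<\epsilon<1$, let $\ell=\lceil5/\epsilon\rceil$. If $n<\ell+2$, we solve the instance by exhaustive search. Otherwise, we run both algorithms and apply Lemma 1 to the heavier of the two packings.

By Lemmas 2 and 7, the terms containing $\overline W$ cancel in the following weighted average:
$$\max\{w(\mathcal P_1),w(\mathcal P_2)\}\ \ge\ \frac{2\gamma\,w(\mathcal P_1)+w(\mathcal P_2)}{1+2\gamma}\ \ge\ \Bigl(\frac{1+\gamma}{1+2\gamma}-\frac4\ell\Bigr)W .$$
Patching costs at most $W/(n-2)\le W/\ell$, so the error terms add up to at most $\epsilon W$. The main term is
$$\frac{1+\gamma}{1+2\gamma}=\frac{9+4\sqrt5}{12+4\sqrt5}=\frac{7+3\sqrt5}{16}.$$

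It remains to bound the running time of Algorithm 2. There are $2\ell^2n^2$ rounds with at most $\ell n^2$ exchanges each. Finding an exchange, or verifying that none exists, requires inspecting $O(n^{2k})$ sets.

All numbers have polynomial length. Indeed, every $R_t(e)$ is an integer multiple of $\eta$ of absolute value at most $T$. Every value of $p_t$, $\psi_t$, $g_t$, and $d_t$ results from two such numbers and two input weights by a constant number of arithmetic operations and comparisons. The only irrational quantity is $\gamma$. The rounding in step (d) can be done exactly, since it only requires comparing $\sqrt5$ with rational numbers.

The total time is thus $n^{2^{O(1/\epsilon)}}$ times a polynomial in the input length. We have proved our main result.

**Theorem 1.** *For every fixed $\epsilon>0$, Max-3-DCC has a deterministic polynomial time approximation algorithm with ratio $\frac{7+3\sqrt5}{16}-\epsilon$.* □

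The theorem carries over to minimization with weights one and two.

**Corollary 1.** *For every fixed $\epsilon>0$, minimum weight 3-cycle covers in complete directed graphs with edge weights one and two can be approximated in polynomial time within a factor of $\frac{25-3\sqrt5}{16}+\epsilon<1.1433+\epsilon$.*

*Proof.* Replace each weight $c(e)$ by $2-c(e)$, and let $L\le n$ be the maximum weight of a 3-cycle cover under the new weights. The original optimum is $2n-L\ge L$. With $\rho=\frac{7+3\sqrt5}{16}-\epsilon$, Theorem 1 yields a cover whose original weight is at most
$$2n-\rho L=(2n-L)+(1-\rho)L\le(2-\rho)(2n-L).\qquad\square$$

## 3 Open Problems

The exponent of our running time is large because we enumerate all exchanges of size up to $k$. The analysis uses the local search only through the inequality of Lemma 5. Can a packing that satisfies this inequality be found by a small number of matching computations?

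Lemma 3 treats each pair of nodes on its own, and the two algorithms interact only through the single number $\overline W$. We do not know whether the resulting ratio is tight for the combined algorithm, or whether taking consecutive edges of $\mathcal O$ into account can lead to $\frac78$.

Finally, our argument relies on the fact that a 2-cycle is a conflict between just two edges. It is open whether discounts can be learned in a similar way when longer cycles are forbidden as well.
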